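\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ccl}{C_{\rm cl}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\ox}{\otimes}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{Gaussian superactivation at any loss:\\ linear-optical channels and optimal rates in the faint-light limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\renewcommand{\abstractname}{}
\begin{abstract}
\vspace{-.3in}
An optical link that loses half of its light has no quantum capacity, but it can carry qubits when used alongside a suitable Gaussian channel that has none either. We determine the largest possible size of this effect when the signal and background in the link are faint. No zero-capacity helper can raise the link's quantum capacity above its classical capacity. For every fixed nonzero transmissivity, Gaussian helpers of zero quantum capacity attain a fraction of this bound arbitrarily close to one in the faint-light limit, with the photon budget imposed on the link only. These helpers can be built from beamsplitters and unsqueezed, phase-sensitive classical light, although encoding and decoding remain general quantum operations. We also prove that the original helper of Smith, Smolin and Yard superactivates every pure-loss channel of transmissivity $0<\eta\le 1/2$, and with another helper we raise their rate at $\eta=1/2$ from $0.06$ to $0.149$ qubits per use.
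\end{abstract}

A classical channel of zero capacity is of no use, whatever other channels are available \cite{Shannon}. Quantum channels behave differently. The quantum capacity $\cQ$ is the best rate at which qubits can be sent with vanishing error, and Smith and Yard found two channels with $\cQ=0$ whose tensor product has $\cQ>0$ \cite{SY}. This is called superactivation. To judge a noisy link, we should therefore ask how much it can carry with the best zero-capacity \emph{helper}.

The standard model of an optical fiber or a free-space link is a Gaussian channel. We order the quadratures as $(Q_1,P_1,Q_2,P_2,\dots)$, write $J$ for the symplectic form, and give the vacuum the covariance matrix $\id$. A Gaussian channel acts on covariance matrices as $\gamma\mapsto X\gamma X^t+Y$, where $Y+i(J-XJX^t)\ge0$ \cite{HW}. The attenuator $\cL_{\eta,\nu}$, with transmissivity $0<\eta\le1$ and $\nu\ge0$ background photons per output mode, has
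\[
X=\sqrt\eta\,\id_2,\qquad Y=(1-\eta+2\nu)\,\id_2 .
\]
With $N$ input photons per use, its capacity for classical bits is \cite{GGCH,GHG}
\[
\Ccl(\eta,\nu,N)=g(\eta N+\nu)-g(\nu),\qquad g(x)=(x+1)\log(x+1)-x\log x,
\]
where $\log$ has base two. Its quantum capacity is zero for $\eta\le1/2$, since the environment can then reproduce the output. The quantum capacity also vanishes for channels with positive partial transpose (PPT), which in the Gaussian case are those with $Y+i(J+XJX^t)\ge0$ \cite{HW,SSY}.

Smith, Smolin and Yard showed that these two kinds of Gaussian channel can superactivate each other \cite{SSY}. They paired a two-mode PPT channel with $\cL_{1/2,0}$ and obtained about $0.06$ qubits per use. Later work extended the effect numerically to a range of attenuators, some with $\eta<0.2$, and asked whether it survives as $\eta\to0$ \cite{LL,LTAL}. For erasure channels, Brand\~ao, Oppenheim and Strelchuk had shown that any erasure probability below one can be overcome, using non-Gaussian PPT helpers of large dimension \cite{BOS}. Barber and Pirandola recently found the capacity of an attenuator assisted by arbitrary completely PPT-preserving operations \cite{BP}. That assistance includes two-way communication, so it does not tell us what a forward Gaussian channel can achieve.

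The helper of \cite{SSY} contains strong squeezers, and its authors suspected that linear optics would not suffice. Lercher, Giedke and Wolf confirmed this for pairs of PPT and antidegradable channels that arise from passive coupling to a phase-insensitive Gaussian environment \cite{LGW}. They left open the case of passive coupling to an arbitrary unsqueezed environment \cite[footnote 1]{LGW}. We call a channel \emph{linear-optical} if it is of this latter kind: it mixes its input by beamsplitters and phase shifters with ancillary modes in a Gaussian state of covariance at least $\id$, and then discards some modes. Such an ancillary state is a classical mixture of coherent states.

Our helpers come from the following family of two-mode channels $\cP_r$, with $r>0$:
\begin{equation}\label{eq:helper}
X_r=\frac1{\sqrt{\sinh r}}\begin{pmatrix}-1&0&0&0\\0&0&0&1\\0&0&1&0\\0&1&0&0\end{pmatrix},
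\qquad Y_r=\coth r\;\id_4 .
\end{equation}
The matrices $J$ and $X_rJX_r^t$ anticommute, so $i(J\pm X_rJX_r^t)$ squares to $\coth^2 r\;\id_4$. Hence $\cP_r$ is a PPT channel. The choice $\sinh r=1$ gives the basic example of \cite{SSY}, but small $r$ will be more useful.

Write $\cQ(\cM\ox\cL_{\eta,\nu};N)$ for the quantum capacity of the pair when the attenuator receives at most $N$ photons per use, averaged over the block and the code space. The input of $\cM$ is unconstrained, and no classical communication is supplied in either direction. Our main result identifies the best possible superactivation for faint light.

\begin{theorem}\label{thm:main}
\textup{(a)} Let $\cM$ be any channel between separable Hilbert spaces with $\cQ(\cM)=0$. For all $0<\eta\le1$, $\nu\ge0$ and $N>0$,
\[
\cQ(\cM\ox\cL_{\eta,\nu};N)\le \Ccl(\eta,\nu,N).
\]
\textup{(b)} For every $\epsilon>0$ there is a PPT Gaussian channel $\cP$ such that, for every fixed $0<\eta\le1$,
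\[
\liminf_{N+\nu\to0}\ \frac{\cQ(\cP\ox\cL_{\eta,\nu};N)}{\Ccl(\eta,\nu,N)}\ \ge\ 1-\frac{\epsilon}{\eta},
\]
where $N>0$ and $\nu\ge0$ may tend to zero at any relative speed. One may take $\cP=\cP_r$ with $\sinh^2r=e^{-1/\epsilon}$. One may instead take $\cP$ to be linear-optical, with two input modes and four output modes.
\end{theorem}

For example, a pure-loss link of any fixed transmissivity $0<\eta\le1/2$ satisfies
\[
\sup_{\cM:\ \cQ(\cM)=0}\cQ(\cM\ox\cL_{\eta,0};N)=(1+o(1))\,\eta N\log\frac1N\qquad(N\to0),
\]
and the same holds if the supremum is restricted to linear-optical PPT channels. Alone, the link carries no qubits. With help, it carries as many qubits as it could carry bits, to leading order. Since the link is itself linear-optical, part (b) also settles the case left open in \cite{LGW}.

The rates come from the coherent information $-H(A|B)=H(B)-H(AB)$, where $H$ is the von Neumann entropy, $A$ stays with the sender and $B$ is the channel output \cite{Lloyd,Shor,Devetak}. Suppose the sender uses $\cP_r$ once and keeps two modes $A$ and $C$. Put $\lambda=\sinh^2r$. There are Gaussian inputs for which, in the limit of large input energy,
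\begin{equation}\label{eq:three}
H(A|B)=H(AC|B)=\log(1+\lambda),\qquad H(C|B)=\frac{\lambda\log(1/\lambda)}{1-\lambda}.
\end{equation}
If $B$ were classical, the third quantity could not exceed the sum of the first two. Here it exceeds that sum by an unbounded factor as $\lambda\to0$.

As in \cite{SY}, the sender now tries to pass $C$ to the receiver through an erasure channel. Success gives coherent information $H(C|B)-H(AC|B)$, while failure costs only $H(A|B)$. The mode $C$ is very bright, so we do not send it directly. State merging \cite{HOW} reduces $m$ copies of it to about $mH(C|B)$ qubits, together with a classical message that can be removed from the final code. We write these qubits into the position of a single photon among $d$ time slots, as in pulse-position modulation. The photon arrives with probability $\eta$ and then yields nearly $\log d$ bits of coherent information. If it is lost, the penalty is a small fraction of $\log d$. This gives nearly $\eta\log d$ qubits per transmitted photon, which matches the classical capacity when $d$ is close to $1/(N+\nu)$.

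To remove the squeezers, recall that a Gaussian channel applies a symplectic transformation to the input and some vacuum modes, and then discards the environment. Our linear-optical channel omits the transformation. It hands all of these modes to the receiver, after adding strong classical noise to those combinations of quadratures that would have been discarded. With a little more noise in every direction, the channel is exactly PPT. The receiver can then apply the omitted transformation as part of the decoding. The added noise is phase-sensitive, which is why the theorem of \cite{LGW} does not apply.

Without a photon budget, the mode $C$ can be sent straight through the attenuator. This gives explicit rates. Define $\ell(x,y)=(x\log x-y\log y)/(x-y)$, extended by continuity.

\begin{theorem}\label{thm:gauss}
Let $0<\eta\le1$, and impose no photon budget. Gaussian inputs to a single use of each channel give the following bounds.

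\noindent\textup{(a)} $\cQ(\cP_r\ox\cL_{\eta,0})>0$ for every $r>0$. This includes the helper of \cite{SSY}.

\noindent\textup{(b)} For every $r>0$ and every real $\beta$, with $\alpha=\beta+r$ and $\mu=(1-\eta)/\eta$,
\begin{equation}\label{eq:rate}
\cQ(\cP_r\ox\cL_{\eta,0})\ \ge\ \ell\big(\sinh^2\alpha,\ \mu+\cosh^2\beta\big)-\ell\big(\cosh^2r+\mu\cosh^2\alpha,\ \mu\sinh^2\beta\big).
\end{equation}
For suitable $r$ and $\beta$, the right side is at least $e^{-1-1/\eta}\log e$. At $\eta=1/2$ it exceeds $0.149$ when $e^r=8/5$ and $e^\beta=5/4$, and a rate above $0.149$ is also achieved with a linear-optical PPT helper.

\noindent\textup{(c)} If $\nu>0$ and $\eta\,[(1+\nu)\ln(1+1/\nu)-1]>1$, then $\cQ(\cP_r\ox\cL_{\eta,\nu})>0$ for all sufficiently small $r>0$.
\end{theorem}

As a check, setting $\eta=1/2$, $\sinh r=1$ and $\cosh\alpha=2$ with $\alpha>0$ in (\ref{eq:rate}) gives $0.0606\ldots$, in agreement with the numerical value in \cite{SSY}. Both theorems are proved in the appendix.

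Gaussian superactivation thus tolerates any loss short of total loss, needs no squeezing inside the channels, and for faint light comes arbitrarily close to what any zero-capacity helper can do. These statements concern capacities, and our constructions are far from practical. The limit in Theorem~\ref{thm:main} is approached slowly, the linear-optical helper needs bright and accurately correlated noise, and each photon in the link is accompanied by order $\log d$ uses of the helper, whose energy is not counted. We do not claim that the rates of Theorem~\ref{thm:gauss} are optimal. In particular, it remains open whether the best rate with a Gaussian PPT helper must be exponentially small in $1/\eta$.

\newpage
\section*{Appendix}

\paragraph{Standard facts.}
We use the following results in addition to the basic entropy inequalities.
\begin{enumerate}
\item[(F1)] For a finite-dimensional channel $D\to B$ and any input state on $AD$, the quantum capacity is at least $-H(A|B)$ \cite{Lloyd,Shor,Devetak}. The statement for mixed inputs follows from that for pure inputs by concavity of conditional entropy.
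\item[(F2)] If two states on $AB$ have trace distance at most $\xi\le1$, their values of $H(A|B)$ differ by at most $2\xi\log\dim A+g(\xi)$. On finitely many modes, entropy is finite and continuous on each set of states with bounded mean photon number \cite{Winter}.
\item[(F3)] State merging \cite{HOW}. Let $\rho_{ACB}$ be finite-dimensional with $H(C|B)>0$, and let $\xi>0$. For large $m$ there are a maximally entangled state $\Phi_{TT'}$ with $\log\dim T'\le m(H(C|B)+\xi)$, an instrument on $C^mT$ with classical outcome $V$, and a channel $B^mT'V\to \hat C^mB^m$ with the following property. Applied to $\rho^{\ox m}\ox\Phi$, they produce a state on $A^m\hat C^mB^m$ whose trace distance from $\rho^{\ox m}$ tends to zero as $m\to\infty$.
\item[(F4)] The channel $\cL_{\eta,\nu}$ equals $\cL_{\eta/G,0}$ followed by the quantum-limited amplifier of gain $G=1+\nu$. Heterodyning the amplifier's output and dividing the result by $\sqrt G$ is the same measurement as heterodyning its input. The amplifier's complementary channel heterodynes the input and, on outcome $x$, prepares the coherent state $|\sqrt\nu\,\bar x\rangle$. On $n$ modes, every output of this complementary channel has entropy at least $ng(\nu)$ \cite{GHG}.
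\end{enumerate}

Facts (F1) and (F3) are applied to bosonic systems by \emph{truncation}. Let $\Pi_k$ project a mode onto at most $k$ photons, and consider the channel $\rho\mapsto\Pi_k\rho\Pi_k+\operatorname{Tr}[(\id-\Pi_k)\rho]\proj0$. Given a Gaussian state and a Gaussian channel acting on part of it, apply this map to every mode of the state and to every output mode. The resulting states converge in trace norm as $k\to\infty$ and have uniformly bounded energy, so all their marginal entropies converge by (F2). The truncated channel is finite-dimensional and can be simulated with the original one. In particular, (F1) holds for Gaussian channels with Gaussian inputs.

\paragraph{Entropies of Gaussian states.}
Throughout, $q=1-p$, and integrals in $p$ run over $[0,1]$. Note that
\begin{equation}\label{eq:ell}
\int\log(px+qy)\,dp=\ell(x,y)-\log e,\qquad \int\log p\,dp=\int\log q\,dp=-\log e .
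\end{equation}
Consider a centered Gaussian state and a list $z=(z_1,\dots,z_n)$ of complex linear combinations of quadratures with $[z_j,z_k]=0$ and $\langle z_jz_k\rangle=0$. All our lists have these two properties. Define
\[
F_{jk}(p)=p\langle z_jz_k^\dagger\rangle+q\langle z_k^\dagger z_j\rangle,\qquad K_{jk}=[z_j,z_k^\dagger],
\]
so that $F(p)=F(\frac12)+(p-\frac12)K$. If $K$ is invertible, the list generates $n$ modes, and their entropy is
\begin{equation}\label{eq:logdet}
H=\int\log\det F(p)\,dp-\log|\det K|+n\log e .
\end{equation}
This is a form of a known integral representation; see, for example, \cite{RRBLT}. To verify it, note that $F(0),F(1)\ge0$ and that their difference $K$ is invertible, so $F(\frac12)>0$. An invertible linear change of $z$ therefore makes $F(\frac12)$ diagonal and $K={\rm diag}(\pm1)$, without changing the right side of (\ref{eq:logdet}). Each $z_j$ is then the annihilation or creation operator of an independent thermal mode, with $F_{jj}=n_j+p$ or $n_j+q$. By (\ref{eq:ell}), it contributes $g(n_j)$, as required.

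It follows that the entropy of $n$ modes conditioned on other modes is $\int\log\det S(p)\,dp+n\log e$. Here the $n$ modes are listed by their annihilation or creation operators, and $S$ is the Schur complement in $F$ of the block of the conditioning modes.

\paragraph{The state shared through the helper.}
Let each input mode $a_j=(Q_j+iP_j)/\sqrt2$ of $\cP_r$ form a two-mode squeezed vacuum with a mode $\tilde a_j$ kept by the sender. Take $\langle a_j^\dagger a_j\rangle=v$ and $\langle \tilde a_ja_j\rangle=\sqrt{v(v+1)}$. List the kept modes and the output $B$, whose quadratures are primed, by
\[
w=(\tilde a_2,\ \tilde a_1^\dagger),\qquad b=\sqrt{\frac{\sinh r}{2}}\,\big(Q_2'-iP_1',\ -Q_1'+iP_2'\big).
\]
Their commutator matrices are $\sigma_z$ and $\sinh r\,\sigma_x$, in terms of Pauli matrices. By (\ref{eq:helper}), $b$ equals $(a_2^\dagger,a_1)$ plus independent noise, which contributes $\frac12\cosh r\;\id$ to $F(\frac12)$. Thus the list $(w,b)$ has
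\[
F(p)=\begin{pmatrix}(v+\frac12)\id+(p-\frac12)\sigma_z&\sqrt{v(v+1)}\;\id\\[3pt]
\sqrt{v(v+1)}\;\id&(v+\frac12+\frac12\cosh r)\id+(p-\frac12)\sinh r\,\sigma_x\end{pmatrix}.
\]
Since $v(v+1)=(v+\frac12)^2-\frac14$, the Schur complement of the lower block tends, as $v\to\infty$, to
\[
\tfrac12\cosh r\;\id+(p-\tfrac12)(\sinh r\,\sigma_x+\sigma_z)=\tfrac p2\big(e^{r\sigma_x}+\sigma_z\big)+\tfrac q2\big(e^{-r\sigma_x}-\sigma_z\big).
\]
The sender now applies a two-mode squeezer, defining modes $A$ and $C$ by $(a_A,a_C^\dagger)^t=e^{(\beta+r/2)\sigma_x}w^t$. This preserves the commutator matrix $\sigma_z$. With $\alpha=\beta+r$, the limiting Schur complement becomes
\begin{equation}\label{eq:S}
S(p)=p\begin{pmatrix}\cosh\alpha\\ \sinh\alpha\end{pmatrix}\begin{pmatrix}\cosh\alpha\\ \sinh\alpha\end{pmatrix}^{t}
+q\begin{pmatrix}\sinh\beta\\ \cosh\beta\end{pmatrix}\begin{pmatrix}\sinh\beta\\ \cosh\beta\end{pmatrix}^{t},
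\qquad \det S(p)=pq\cosh^2r .
\end{equation}

Here and in the next proof, the limit $v\to\infty$ may be taken inside the entropy integrals. Indeed, each such integral is a difference of two terms $\int\log(v^{-2}\det F)\,dp$, for lists that contain $b$. In each term, $v^{-2}\det F$ is a polynomial in $p$ of bounded degree that converges to a nonzero polynomial. The functional $P\mapsto\int\log|P|\,dp$ is continuous on nonzero polynomials of bounded degree. To see this, factor $P$ into a constant and a fixed number of terms $xp+y$ with $|x|^2+|y|^2=1$, and use the continuity of $\int\log|xp+y|\,dp$ on this compact set.

For $\beta=0$ and $\lambda=\sinh^2r$, equation (\ref{eq:S}) gives
\[
S_{AA}=(1+\lambda)p,\qquad S_{CC}=\lambda p+q,\qquad \det S=(1+\lambda)pq .
\]
Together with (\ref{eq:ell}), this proves (\ref{eq:three}).

\paragraph{A linear-optical helper.}
The matrix $\tanh r\,(J-X_rJX_r^t)$ is antisymmetric and orthogonal, so it equals $OJO^t$ for some orthogonal $O$. Put $Z=\sqrt{\coth r}\;O$, and let $W=(X_r\ \ Z)$, a $4\times8$ matrix. Then $ZZ^t=Y_r$ and $W(J\oplus J)W^t=J$. Let $\Pi$ be the orthogonal projection onto $\ker W$.

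For $\delta>0$, define $\cP_{r,\delta}$ as follows. Append two vacuum modes to the two input modes. Send each of the four modes through a beamsplitter of transmissivity $1/(1+\delta)$, feeding the other four ports with the Gaussian state of covariance
\[
\gamma_{\rm env}=2\,\id_8+\Big(\frac2\delta+\frac4{\delta^2}\Big)\Pi .
\]
The four transmitted modes are the output. Since $\gamma_{\rm env}\ge\id_8$, this channel is linear-optical.

\begin{lemma}\label{lem:linear}
The channel $\cP_{r,\delta}$ is PPT. By processing its output, the receiver can simulate the Gaussian channel with matrices $(X_r,\ Y_r+3\delta\,WW^t)$.
\end{lemma}

\noindent\emph{Proof.} The channel $\cP_{r,\delta}$ equals
\begin{equation}\label{eq:noise}
\gamma\mapsto(\gamma\oplus\id_4)+\delta\,\id_8+(2+4/\delta)\Pi
\end{equation}
followed by pure loss of transmissivity $1/(1+\delta)$. It suffices to show that (\ref{eq:noise}) is PPT, which means
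\[
\Xi+\delta\,\id_8+(2+4/\delta)\Pi\ge0,\qquad\text{where }\ \Xi=2iJ\oplus(\id_4+iJ).
\]
We have $\|\Xi\|=2$ and $W\Xi W^t=Y_r+i(J+X_rJX_r^t)\ge0$. Split $u\in\mathbb C^8$ as $u_0+u_1$ with $u_1=\Pi u$. Then $u_0$ lies in the complex range of $W^t$, so $u_0^\dagger\Xi u_0\ge0$. Hence
\begin{align*}
u^\dagger\big[\Xi+\delta\,\id_8+(2+4/\delta)\Pi\big]u
&\ge-4\|u_0\|\|u_1\|-2\|u_1\|^2+\delta\|u_0\|^2+(2+4/\delta)\|u_1\|^2\\
&=\big(\sqrt\delta\,\|u_0\|-2\|u_1\|/\sqrt\delta\,\big)^2\ge0 .
\end{align*}

For the simulation, the receiver first applies the amplifier $\gamma\mapsto(1+\delta)\gamma+\delta\,\id_8$. This undoes the attenuation and gives (\ref{eq:noise}) with $\delta\,\id_8$ replaced by $3\delta\,\id_8$. The receiver then applies $\gamma\mapsto W\gamma W^t$, which is a channel because $W(J\oplus J)W^t=J$. Since $W\Pi=0$, the result is $X_r\gamma X_r^t+Y_r+3\delta\,WW^t$. \qed

\medskip
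For any fixed Gaussian input, the entropies produced by the simulated channel tend to those produced by $\cP_r$ as $\delta\to0$.

\paragraph{Proof of Theorem~\ref{thm:gauss}.}
Send $C$ through $\cL_{\eta,\nu}$ and call the output $C'$. Replacing $a_C^\dagger$ in the list by $a_{C'}^\dagger/\sqrt\eta$ adds $\omega=\mu q+\nu/\eta$ to its diagonal entry of $F$ and changes no other entry. Schur complements can be taken in stages, so in the limit $v\to\infty$,
\begin{equation}\label{eq:f}
-H(A|BC')=\int\log\frac{p}{f(p)}\,dp,\qquad
f=S_{AA}-\frac{S_{AC}^2}{S_{CC}+\omega}=\frac{pq\cosh^2r+\omega S_{AA}}{S_{CC}+\omega}.
\end{equation}
The coherent information at every finite $v$ is a lower bound on the capacity, and so is its limit.

We begin with (b). For $\nu=0$,
\[
f=q\ \frac{p\,(\cosh^2r+\mu\cosh^2\alpha)+q\,\mu\sinh^2\beta}{p\sinh^2\alpha+q\,(\mu+\cosh^2\beta)},
\]
and (\ref{eq:ell}) gives (\ref{eq:rate}). For $\mu=1$, $e^r=8/5$ and $e^\beta=5/4$, the value is
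\[
\ell\Big(\frac9{16},\frac{3281}{1600}\Big)-\ell\Big(\frac{17921}{6400},\frac{81}{1600}\Big)=1.7414\ldots-1.5921\ldots>0.149 .
\]
Choosing first a large $v$ and then a small $\delta$, Lemma~\ref{lem:linear} gives a rate above $0.149$ with $\cP_{r,\delta}$ as well.

For $\beta=0$ and any $\nu$, equation (\ref{eq:f}) becomes
\begin{equation}\label{eq:beta0}
f=\frac{(1+\lambda)\,p\,(q+\nu)}{q+\nu+\eta\lambda p},\qquad
-H(A|BC')=\int\log\Big(1+\frac{\eta\lambda p}{q+\nu}\Big)dp-\log(1+\lambda).
\end{equation}
If $\nu=0$ and $x=\eta\lambda<1$, this rate is
\[
\frac{x\log(1/x)}{1-x}-\log\Big(1+\frac x\eta\Big)\ \ge\ x\Big(\ln\frac1x-\frac1\eta\Big)\log e .
\]
Taking $x=e^{-1-1/\eta}$ completes (b). If $\nu>0$, the rate in (\ref{eq:beta0}) vanishes at $\lambda=0$, where its derivative in $\lambda$ is $\big(\eta[(1+\nu)\ln(1+1/\nu)-1]-1\big)\log e$. This proves (c).

For (a), fix any $r>0$ and take $\beta=\nu=0$. We weaken the entanglement with the reference mode to expose a logarithmic singularity of the entropy, a mechanism studied by Siddhu \cite{Siddhu}. Before transmitting, the sender prepares a two-mode squeezed vacuum on $A'A''$ with $\kappa>0$ photons per mode, and measures the two commuting quadratures of $y=a_A-a_{A''}^\dagger$. The conditional state for the outcome $y=0$ is a Gaussian state of $A'$, $C$ and the helper's input. We use it as the new input, with reference $A'$.

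The row and column of $K$ belonging to $y$ are zero. Gaussian conditioning on $y$ therefore replaces $F(p)$ by the Schur complement of its $y$ entry, for every $p$. We may eliminate $B$ and $C'$ first and $y$ afterwards. The list $(a_{A'},a_{A''}^\dagger)$ has diagonal entries $\kappa+p$ and $\kappa+q$, and off-diagonal entry $\sqrt{\kappa(\kappa+1)}$. So $f$ in (\ref{eq:f}) is replaced by
\[
\kappa+p-\frac{\kappa(\kappa+1)}{\kappa+q+f}
=\frac{pq\,[\Delta+\kappa(1+\lambda)]}{q\Delta+\kappa(q+\eta\lambda p)},\qquad \Delta=1+(1+\eta)\lambda p,
\]
where we inserted $f$ from (\ref{eq:beta0}). The limiting coherent information is
\[
\int\log\Big(1+\kappa\,\frac{q+\eta\lambda p}{q\Delta}\Big)dp-\int\log\Big(1+\kappa\,\frac{1+\lambda}{\Delta}\Big)dp .
\]
The second integral is at most $\kappa(1+\lambda)\log e$. The first, divided by $\kappa$, tends to infinity as $\kappa\to0$ by Fatou's lemma, because $\eta\lambda p/(q\Delta)$ is not integrable at $p=1$. The difference is therefore positive for small $\kappa$. \qed

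\paragraph{Coding with one photon per frame.}
The next lemma converts the entropies (\ref{eq:three}) into a rate for faint light.

\begin{lemma}\label{lem:code}
Let a Gaussian channel $\cP\colon D\to B$ act on a Gaussian state of $ACD$, giving $\rho_{ACB}$ with $H(C|B)>0$. Put $\zeta=N+\nu$. For every $0<\eta\le1$,
\[
\liminf_{\zeta\to0}\frac{\cQ(\cP\ox\cL_{\eta,\nu};N)}{N\log(1/\zeta)}\ \ge\ \eta-\frac{\eta H(AC|B)+(1-\eta)H(A|B)}{H(C|B)} .
\]
\end{lemma}

\noindent\emph{Proof.} By truncation, it suffices to prove the inequality for an arbitrary finite-dimensional channel $\cP$ and a finite-dimensional state of $ACD$ with $H(C|B)>0$. Fix $\xi>0$ and set
\[
d=\Big\lfloor\frac1{\zeta\log(1/\zeta)}\Big\rfloor,\qquad m=\Big\lfloor\frac{\log d}{H(C|B)+\xi}\Big\rfloor .
\]
As $\zeta\to0$, we have $m\to\infty$, $\log d\sim\log(1/\zeta)$ and $d\nu\to0$. For small $\zeta$, also $m\le d$ and $dN\le1$.

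A \emph{frame} consists of $d$ uses of the pair of channels. Only $m$ uses of the helper are needed, and the attenuator inputs are restricted to the $d$-dimensional subspace with exactly one photon in total. The receiver tests whether the $d$ attenuator outputs contain exactly one photon, keeps their state if so, and otherwise replaces it by an erasure flag. This turns the attenuators of a frame into a finite-dimensional channel $\cE'$.

We first compare $\cE'$ with the erasure channel $\cE$ that delivers its input with probability $\eta$. Use the decomposition in (F4). On the one-photon subspace, the pure-loss part delivers the state with probability $\eta/G$ and otherwise outputs the vacuum. The $d$ amplifiers have the Kraus operator $G^{-(\hat n+d)/2}$, where $\hat n$ is the total photon number; it corresponds to their environment remaining in the vacuum. This operator alone contributes to $\cE'$ the undisturbed input with weight $G^{-d-2}\eta$, and the flag with weight $G^{-d}(1-\eta/G)\ge G^{-d-2}(1-\eta)$. Thus $\cE'-G^{-d-2}\cE$ is completely positive. On any input, including a reference system, the outputs of $\cE'$ and $\cE$ have trace distance at most
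\begin{equation}\label{eq:close}
1-G^{-d-2}\le(d+2)\nu\longrightarrow0 .
\end{equation}

Next we construct an input for a frame. The sender prepares $m$ copies of the state of $ACD$ and, locally, the state $\Phi_{TT'}$ of (F3). The sender applies the merging instrument to $C^mT$ and obtains $V$. Then $D^m$ goes through $\cP^{\ox m}$, while $T'$, whose dimension is at most $d$, is encoded in the photon. Call the corresponding output $T''$.

Suppose for the moment that $T'$ passes through $\cE$ and that the receiver knows $V$. The instrument commutes with the channels, since it acts on other systems. If $T'$ arrives, the receiver can complete the merging. Data processing, (F3) and (F2) then give
\[
H(A^m|B^mT'V)\le mH(A|BC)+o(m)=m\big[H(AC|B)-H(C|B)\big]+o(m).
\]
If $T'$ is erased, we use $H(A^m|B^mV)\le H(A^m|B^m)=mH(A|B)$. The receiver knows which case occurred, so
\begin{equation}\label{eq:frame}
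-H(A^m|B^mT''V)\ \ge\ m\big[\eta H(C|B)-\eta H(AC|B)-(1-\eta)H(A|B)\big]-o(m).
\end{equation}
By (\ref{eq:close}) and (F2), the same estimate holds with $\cE'$ in place of $\cE$, because $\dim A$ is fixed.

The left side of (\ref{eq:frame}) is an average over the values of $V$, so some value does at least as well as the average. Conditioning on that value gives a fixed state of $A^mD^mT'$, which can be used as an input without any classical communication. By (F1), the right side of (\ref{eq:frame}) is a lower bound on the unassisted capacity of $\cP^{\ox m}\ox\cE'$.

Finally, $n$ uses of the pair have room for $\lfloor nN\rfloor$ frames, since $dN\le1$. Send vacuum into the remaining attenuators. Every codeword then puts exactly $\lfloor nN\rfloor$ photons into the attenuators. Hence $\cQ(\cP\ox\cL_{\eta,\nu};N)$ is at least $N$ times the right side of (\ref{eq:frame}). Use $m\sim\log(1/\zeta)/(H(C|B)+\xi)$, and then let $\xi\to0$. \qed

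\paragraph{Proof of Theorem~\ref{thm:main}(b).}
Take $\lambda=\sinh^2r=e^{-1/\epsilon}$ and $\beta=0$. By (\ref{eq:three}), both $H(A|B)/H(C|B)$ and $H(AC|B)/H(C|B)$ tend, as $v\to\infty$, to
\[
\frac{(1-\lambda)\ln(1+\lambda)}{\lambda\ln(1/\lambda)}<\frac1{\ln(1/\lambda)}=\epsilon .
\]
Fix a finite $v$ for which $H(C|B)>0$ and both ratios are below $\epsilon$. For sufficiently small $\delta$, the same is true of the channel simulated from $\cP_{r,\delta}$ in Lemma~\ref{lem:linear}. None of these choices depends on $\eta$, $\nu$ or $N$. For $\cP=\cP_r$ and for $\cP=\cP_{r,\delta}$, Lemma~\ref{lem:code} now gives
\[
\cQ(\cP\ox\cL_{\eta,\nu};N)\ge(\eta-\epsilon-o(1))\,N\log(1/\zeta).
\]
On the other hand, $g'$ is decreasing and $\nu+\eta Nx\ge\eta\zeta x$ for $0\le x\le1$. Therefore
\[
\Ccl(\eta,\nu,N)=\eta N\int_0^1g'(\nu+\eta Nx)\,dx\le\frac{N g(\eta\zeta)}{\zeta}=(\eta+o(1))\,N\log(1/\zeta).
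\]
Dividing proves the claim when $\epsilon<\eta$, and otherwise there is nothing to prove. \qed

\paragraph{Proof of Theorem~\ref{thm:main}(a).}
We adapt the argument of Winter and Yang that a channel with an entanglement-breaking complement cannot be activated \cite{WY}, applying it to the amplifier in (F4). That decomposition was used to bound unassisted capacities in \cite{SWAT}. The bound $g(\eta N)$ on the gain from a pure-loss partner appears, for noisy one-mode Gaussian channels, in \cite{Pir}.

Consider any input to $n$ uses of the pair, with a finite-dimensional reference $R$ and at most $nN$ photons on average in the attenuator inputs. Let $B$ be the output of $\cM^{\ox n}$, and let $C'$ be that of the attenuators. We claim that the mutual information satisfies
\begin{equation}\label{eq:converse}
I(R;BC')-H(R)\le n\,\Ccl(\eta,\nu,N).
\end{equation}
This implies the theorem. Indeed, if a code transmits half of a maximally entangled state with vanishing error, data processing and (F2) show that the left side is at least $(1-o(1))\log\dim R-o(1)$.

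Truncate the input and output of $\cM^{\ox n}$ as above, using any orthonormal bases. The state of $RC'$ is unchanged, and that of $RBC'$ converges as the cutoff grows. Mutual information is lower semicontinuous, so it suffices to prove (\ref{eq:converse}) with $\cM^{\ox n}$ replaced by the truncated channel $\cM'$. This channel is finite-dimensional and has $\cQ(\cM')=0$.

Let $C_1$ denote the $n$ modes between the pure-loss channels and the amplifiers. Let $E$ purify $RBC_1$, and let $E'$ be the environment of the amplifiers, so that $RBC'EE'$ is pure. All these systems have finite entropy: $R$ and $B$ are finite-dimensional, $C_1$, $C'$ and $E'$ have finite energy, and $H(E)=H(RBC_1)$.

Heterodyning $C_1$ would give an outcome $x\in\mathbb C^n$ with some density $\pi(x)$, and leave a pure state $\psi^x$ on $RBE$. The measurement commutes with $\cM'$, so $\psi^x_{RB}$ is an output of ${\rm id}\ox\cM'$. By (F1) and $\cQ(\cM')=0$,
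\[
H(\psi^x_B)\le H(\psi^x_{RB})=H(\psi^x_E).
\]
By (F4), the same measurement can be made on $C'$. The Holevo bound therefore gives
\[
H(B|C')\le\int\pi(x)H(\psi^x_B)\,dx .
\]
Also by (F4), the state of $EE'$ is $\int\pi(x)\,\psi^x_E\ox\proj{\sqrt\nu\,\bar x}\,dx$. Since $E'$ is prepared from $x$, data processing gives
\[
H(E|E')\ge\int\pi(x)H(\psi^x_E)\,dx .
\]
These three inequalities show that $H(B|C')\le H(E|E')$. Consequently
\[
I(R;BC')-H(R)=H(BC')-H(EE')\le H(C')-H(E').
\]
The modes $C'$ contain at most $n(\eta N+\nu)$ photons on average, so $H(C')\le ng(\eta N+\nu)$. By (F4), $H(E')\ge ng(\nu)$. This proves (\ref{eq:converse}). \qed

\end{document}
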